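\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\soc}{soc}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Near-Optimal Conic Formulations and Hardness Results \\ for the Rank-One Substructure of the Pooling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

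\begin{document}
\maketitle

\begin{abstract}
In the rank-one-based formulation of the pooling problem, each pool gives rise to a set of nonnegative $m\times n$ matrices of rank at most one whose row sums, column sums and overall sum are bounded. Jalilian and Kocuk showed, by a construction of exponential size, that the convex hull of this set is second-order cone representable. We determine how many cones are needed, for every choice of the bounds and up to a factor polynomial in $m$ and $n$. The answer is the number $N$ of certain edges of the polytope of feasible row and column sums. We give an explicit formulation with $N$ three-dimensional cones, and prove that every formulation has at least $N/(24m^4n^3)$ cones, even if their dimensions are unrestricted and linear constraints are free. For some instances, exactly $2^{m+n-4}$ cones are needed. Representability extends to arbitrary polyhedral constraints on the row sums and on the column sums, and we find the exact worst-case effect of constraints that couple the two. We also prove that linear optimization over the set is strongly NP-hard, which confirms a conjecture of Dey, Kocuk and Santana.
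\end{abstract}

\noindent{\bf Keywords:} pooling problem; convexification; second-order cone programming; extension complexity

\section{Introduction}\label{sec:introduction}

In the pooling problem, raw materials travel from sources to terminals through intermediate tanks, called pools, in which they are mixed. All streams that leave a pool have the same composition, and this requirement makes the problem nonconvex. The problem goes back to \cite{haverly}, and it is NP-hard even with a single pool \citep{alfaki}. Global solution methods therefore depend on strong convex relaxations; see \cite{gupte} for an overview and \cite{luedtke} for relaxations based on a single product and a single specification.

\cite{dey} expressed the mixing requirement as a rank-one constraint on the matrix of decomposed flows at a pool. Arc capacities then bound the row and column sums of this matrix, and the pool capacity bounds its overall sum. These authors gave a compact linear description of the convex hull when either the row bounds or the column bounds are absent. With both present, they showed that the hull of the $2\times2$ set is second-order cone representable but need not be polyhedral. They conjectured that linear optimization is NP-hard for matrices of general size (see Section~3.1 of their preprint), and we are not aware of an earlier proof of this conjecture.

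The work closest to ours is that of \cite{jalilian}, who proved second-order cone representability for all $m\times n$ matrices. Their proof takes a disjunction over $mn2^{m+n-2}$ pieces and convexifies each piece with a general theorem of \cite{santana}. It does not tell whether the exponential size is necessary, or which instances have small formulations.

Lower bounds for conic formulations usually start from the factorization theorems of \cite{yannakakis} and \cite{gouveia}. \cite{fawziparrilo} proved that the correlation polytope needs exponentially many semidefinite blocks of fixed order. \cite{lee} obtained superpolynomial bounds without restricting the blocks, and \cite{pelleriti} recently proved exponential bounds for stable set polytopes. \cite{fawzi}, \cite{averkov} and \cite{bodirsky} identified convex sets that have no representation with small blocks, or no semidefinite representation at all. We use some of these results. Our main lower bound needs a different argument, since it applies to each individual instance, including instances that can be solved in polynomial time.

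Our contributions are the following.
\begin{itemize}
\item We extend the theorem of \cite{jalilian} from bounds to arbitrary polyhedral constraints on the row sums and on the column sums, with a formulation in closed form. With $k\le2$ further constraints that couple row sums and column sums, semidefinite blocks of order $k+2$ are sufficient and, in general, necessary. For $k\ge3$, there may be no semidefinite representation (Theorem~\ref{thm:general}).
\item For \emph{every} instance of the original set, our formulation uses the smallest possible number of second-order cones up to a polynomial factor. For all $m,n\ge2$, it is exactly optimal on an instance that needs $2^{m+n-4}$ cones. Semidefinite blocks of logarithmic order can save only a polynomial factor (Theorem~\ref{thm:main}). This is our main result.
\item We prove the conjecture of \cite{dey}, and deduce that semidefinite formulations with unrestricted blocks need size $2^{\Omega(\min\{m,n\})}$ in the worst case (Theorem~\ref{thm:hard}).
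\end{itemize}

Section~\ref{sec:main} contains these results and their proofs. Section~\ref{sec:pooling} applies them to the pooling problem, and Section~\ref{sec:conclusion} closes with an open question.

\medskip
\noindent{\bf Notation:} We write $[n]:=\{1,\dots,n\}$. The all-ones vector is $e$ and the unit vectors are $e_i$. For a matrix, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_1$ is the sum of the absolute values of the entries. A matrix is \emph{completely positive} if it is a sum of matrices $\theta\theta^\top$ with $\theta\ge0$.

\section{Main Results}\label{sec:main}

Given bounds $0\le l\le u$ in $\R^m$, $0\le l'\le u'$ in $\R^n$ and $0\le L\le U$, the set of interest is
\begin{equation}\label{eq:T}
\tilde\cT:=\left\{X\in\R_+^{m\times n}:\ l\le Xe\le u,\ \ l'\le X^\top e\le u',\ \ L\le e^\top Xe\le U,\ \ \rank(X)\le1\right\}.
\end{equation}
We assume that it is nonempty. It is convenient to describe a matrix by its row sums $y$ and its column sums $z$. For $y\in\R^m_+$ and $z\in\R^n_+$ with a common sum $s=e^\top y=e^\top z$, which we call the \emph{level}, let
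\[
\Phi(y,z):=\frac{yz^\top}{s}\quad\text{if } s>0,\qquad \Phi(0,0):=0 .
\]
This is the only nonnegative matrix of rank at most one with row sums $y$ and column sums $z$. The map $\Phi$ is continuous and positively homogeneous. We will consider the more general sets $\Phi(\Omega)$, where
\begin{equation}\label{eq:Omega}
\Omega:=\left\{(y,z)\in P\times Q:\ e^\top y=e^\top z,\ \ Dy+D'z\in K\right\}\neq\emptyset .
\end{equation}
Here $P\subseteq\R^m_+$ and $Q\subseteq\R^n_+$ are polytopes, $K\subseteq\R^k$ is a polyhedron, and the matrices $D$ and $D'$ have $k$ rows. We refer to $k$ as the number of \emph{coupling constraints}. The set $\tilde\cT$ equals $\Phi(\Omega)$ for
\begin{equation}\label{eq:box}
k=0,\qquad P=\{y\in[l,u]:\ L\le e^\top y\le U\},\qquad Q=[l',u'] .
\end{equation}

An edge of $\Omega$ with endpoints $(y^0,z^0)$ and $(y^1,z^1)$ is called \emph{curved} if $y^0,y^1$ are linearly independent and $z^0,z^1$ are linearly independent. Throughout the paper, $N$ denotes the number of curved edges.

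A \emph{representation} of a convex set is a description of the form
\begin{equation}\label{eq:rep}
\left\{X:\ \exists \xi \text{ such that } M_h(X,\xi)\succeq0,\ h\in[r]\right\},
\end{equation}
where each \emph{block} $M_h$ is a symmetric matrix that depends affinely on $(X,\xi)$. Linear constraints are blocks of order one. A second-order cone constraint $\|p\|_2\le p_0$ of any dimension is the block
\begin{equation}\label{eq:arrow}
\begin{pmatrix}p_0&p^\top\\ p&p_0I\end{pmatrix}\succeq0 .
\end{equation}

Our analysis has four steps. We construct a representation in Section~\ref{sec:upper} and prove that it is nearly optimal in Section~\ref{sec:lower}. We establish hardness in Section~\ref{sec:hard}. In Section~\ref{sec:few}, we show what remains tractable when one dimension of the matrix is small.

\subsection{An Explicit Representation of the Convex Hull}\label{sec:upper}

\begin{theorem}\label{thm:general}
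Let $\Omega$ be given by \eqref{eq:Omega}.
\begin{enumerate}
\item[(i)] If $k=0$, then $\conv(\Phi(\Omega))$ has a representation with linear constraints and $N$ three-dimensional second-order cone constraints.
\item[(ii)] If $k\in\{1,2\}$, then it has a representation with blocks of order at most $k+2$.
\item[(iii)] For every $k$, there is an instance for which no representation has all its blocks of order less than $k+2$. If $k\ge3$, this instance has no representation at all.
\end{enumerate}
\end{theorem}

The proof uses the following lemma, which extends the perturbation argument of \citet[Lemma~1]{jalilian}.

\begin{lemma}\label{lem:extreme}
If $(y,z)\in\Omega$ and $\Phi(y,z)$ is an extreme point of $\conv(\Phi(\Omega))$, then $(y,z)$ lies in a face of $\Omega$ of dimension at most $k+1$.
\end{lemma}

\begin{proof}
Suppose that $(y,z)$ lies in the relative interior of a face of dimension at least $k+2$. Its level $s$ is positive, because the origin can only be a vertex of $\Omega$. The face has a nonzero direction $(\dot y,\dot z)$ that satisfies the $k+1$ equations $e^\top\dot y=0$ and $D\dot y=0$. Choose $\epsilon>0$ such that $(y,z)\pm\epsilon(\dot y,\dot z)\in\Omega$.

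If $\dot y\ne0$, then the points $(y\pm\epsilon\dot y,z)$ also belong to $\Omega$, and their images are $\Phi(y,z)\pm\epsilon\dot yz^\top/s$. If $\dot y=0$, then $\dot z\neq0$, and the images of $(y,z\pm\epsilon\dot z)$ are $\Phi(y,z)\pm\epsilon y\dot z^\top/s$. In both cases, $\Phi(y,z)$ is not extreme.
\end{proof}

We now convexify over simplices by means of completely positive matrices, as in \cite{anstreicher}. The denominator $s$ is removed by a projective normalization of the kind studied by \cite{he}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\cV$ be the vertex set of $\Omega$, and let $\cS$ be a family of nonempty sets of nonzero vertices. For $\Delta\in\cS$, let the columns of $Y_\Delta$ and $Z_\Delta$ be the $y$-parts and the $z$-parts of the vertices in $\Delta$, and let $w_\Delta>0$ be the vector of their levels. Consider the system
\begin{equation}\label{eq:formulation}
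\begin{split}
&X=\sum_{v\in\cV}\lambda_v\Phi(v)+\sum_{\Delta\in\cS}Y_\Delta\Theta_\Delta Z_\Delta^\top,\qquad
\sum_{v\in\cV}\lambda_v+\sum_{\Delta\in\cS}w_\Delta^\top\Theta_\Delta e=1,\\
&\lambda\ge0,\qquad \Theta_\Delta\text{ is completely positive for all }\Delta\in\cS .
\end{split}
\end{equation}
For $\theta\ge0$ with $e^\top\theta=1$, we have
\[
Y_\Delta\theta\theta^\top Z_\Delta^\top=(w_\Delta^\top\theta)\,\Phi(Y_\Delta\theta,Z_\Delta\theta)
\qquad\text{and}\qquad w_\Delta^\top\theta\theta^\top e=w_\Delta^\top\theta>0 .
\]
Hence \eqref{eq:formulation} describes the convex hull of $\Phi(\cV)\cup\bigcup_{\Delta\in\cS}\Phi(\conv(\Delta))$. This is a subset of the compact set $\conv(\Phi(\Omega))$, and the two sets are equal if the former contains every extreme point of the latter.

(i) Let $\cS$ consist of the pairs of endpoints of the curved edges. By Lemma~\ref{lem:extreme}, it suffices to show that the image of an edge that is not curved lies in $\conv(\Phi(\cV))$. Suppose, for example, that $y^0$ and $y^1$ are linearly dependent. Then $y=sp$ along the edge for a fixed vector $p$, so $\Phi(y,z)=pz^\top$ is linear there, as required. Finally, a symmetric $2\times2$ matrix $\Theta$ is completely positive if and only if $\Theta\ge0$ and $\Theta_{12}^2\le\Theta_{11}\Theta_{22}$. This takes one three-dimensional cone.

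(ii) Let $\cS$ consist of all nonempty sets of at most $k+2$ nonzero vertices. By Lemma~\ref{lem:extreme} and Carath\'eodory's theorem, each extreme point is the image of a convex combination of at most $k+2$ vertices. If the origin is one of them, then by homogeneity the image is $0$ or a convex combination of $0$ and a point of some $\Phi(\conv(\Delta))$. Thus \eqref{eq:formulation} is exact. A matrix of order at most four is completely positive if and only if it is positive semidefinite and nonnegative \citep{maxfield}, which proves (ii).

(iii) Let $m=n=k+2$ and $P=Q=\{y\ge0:\ y_m=1,\ e^\top y\le2\}$, and impose $y_i=z_i$ for $i\in[k]$. Then $\Omega=\{(y,y):y\in P\}$. The set $P$ is a simplex with $k+2$ linearly independent vertices, so the convex cone generated by $\Phi(\Omega)$ is linearly isomorphic to the cone of completely positive matrices of order $k+2$. Since $\conv(\Phi(\Omega))$ is bounded, multiplying the constant terms of any of its representations by a new nonnegative variable gives a representation of this cone. However, the completely positive cone of order $d$ has no representation with blocks of order less than $d$ \citep[Corollary~16]{averkov}. For $d\ge5$, its dual cone has no representation \citep[Corollary~3.18]{bodirsky}, and representability is preserved by duality \citep{gouveia}.
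\end{proof}

\subsection{The Minimum Number of Cones}\label{sec:lower}

From now on, $\Omega$ is given by \eqref{eq:box}. Let $\soc(\tilde\cT)$ be the smallest number of second-order cone constraints in a representation of $\conv(\tilde\cT)$ by linear and second-order cone constraints. The cones may have any dimension. Variables and linear constraints are not counted.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every choice of the bounds in \eqref{eq:T},
\[
\frac{N}{24m^4n^3}\ \le\ \soc(\tilde\cT)\ \le\ N\ \le\ mn2^{m+n-2}.
\]
In particular, $\conv(\tilde\cT)$ is a polytope if and only if $N=0$. Unless the overall sum is constant on $\tilde\cT$, the representation with $N$ cones can be written with $O(N+mn)$ variables and constraints in total.
\item[(ii)] Every representation of $\conv(\tilde\cT)$ with blocks of orders $d_1,\dots,d_r$ satisfies
\[
\sum_{h:\,d_h\ge2}2^{d_h-2}\ \ge\ \frac{N}{24m^4n^3}.
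\]
\item[(iii)] For all $m,n\ge2$, there are integer bounds of size at most $m+n+1$ for which $\soc(\tilde\cT)=N=2^{m+n-4}$, and for which the sum in (ii) is always at least $2^{m+n-4}$.
\end{enumerate}
\end{theorem}

We prepare the proof with three lemmas. The first one describes the edges of $\Omega$.

\begin{lemma}\label{lem:edge}
Consider an edge of $\Omega$ along which neither $y$ nor $z$ is constant. Exactly one coordinate $y_i$ and exactly one coordinate $z_j$ vary along it, and every other coordinate stays at one of its bounds. The edge equals $\Omega\cap(E\times F)$ for an edge $E$ of $[l,u]$ and an edge $F$ of $[l',u']$. It is curved if and only if $y_a>0$ for some $a\ne i$ and $z_b>0$ for some $b\ne j$.
\end{lemma}

\begin{proof}
Take a point in the relative interior of the edge. A coordinate that is at a bound at this point is constant along the edge. If two coordinates $y_i$ and $y_{i'}$ were strictly between their bounds, then we could move both ways in the direction $(e_i-e_{i'},0)$ without leaving $\Omega$. This would be the direction of the edge, and $z$ would be constant. The same argument applies to the coordinates of $z$, which proves the first claim and determines $E$ and $F$. The set $\Omega\cap(E\times F)$ is a segment parametrized by the level, and it contains the edge, so it equals the edge. Finally, two distinct points of $E$ are linearly dependent exactly when they are multiples of $e_i$, and similarly for $F$.
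\end{proof}

We call a nonempty set $\cZ$ of curved edges a \emph{bundle} if there are rows $a\ne i$, columns $b\ne j$, positive numbers $\bar y\in\{l_a,u_a\}$ and $\bar z\in\{l'_b,u'_b\}$, and a nonempty open interval $J$ with the following properties. Along every edge of $\cZ$,
\begin{itemize}
\item the varying coordinates are $y_i$ and $z_j$,
\item $y_a=\bar y$ and $z_b=\bar z$, and
\item the level takes every value in $J$.
\end{itemize}
The second lemma shows that a single bundle captures a polynomial fraction of all curved edges.

\begin{lemma}\label{lem:bundle}
If $N\ge1$, then there is a bundle with at least $N/(24m^4n^3)$ edges.
\end{lemma}

\begin{proof}
There are at most $4mn$ choices of $(a,\bar y,b,\bar z)$. By Lemma~\ref{lem:edge}, one choice with $\bar y,\bar z>0$ is such that $N_1\ge N/(4mn)$ curved edges lie in $\cB\times\cB'$, where
\[
\cB:=\{y\in[l,u]:y_a=\bar y\},\qquad \cB':=\{z\in[l',u']:z_b=\bar z\}.
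\]
The level of a point of either box is the sum of its coordinates. Call $s\in(L,U)$ \emph{regular} if both boxes contain points of level $s$, but no vertex of either box and neither center has level $s$. Each of the $N_1$ edges contains a point of regular level.

For regular $s$, let $\alpha(s)$ and $\alpha'(s)$ be the numbers of edges of $\cB$ and $\cB'$ that cross level $s$. If $E$ and $F$ are two such edges, then $\Omega\cap(E\times F)$ is a one-dimensional face of $\Omega$. It is curved by Lemma~\ref{lem:edge}, and it contains points of all levels near $s$. Distinct pairs $(E,F)$ give distinct edges. Grouping these pairs by their directions $(i,j)$, we obtain a bundle of size at least $\alpha(s)\alpha'(s)/(mn)$. It therefore suffices to find a regular $s$ with
\begin{equation}\label{eq:goodlevel}
\alpha(s)\alpha'(s)\ge\frac{N_1}{6m^2n}.
\end{equation}

Let $S(s)$ be the set of vertices of $\cB$ that the hyperplane $e^\top y=s$ separates from the center of $\cB$. This set is nonempty, and by central symmetry it contains at most half of the vertices. The edges that cross level $s$ are exactly the edges that leave $S(s)$. By the edge-isoperimetric inequality \citep{harper}, at least $|S|$ edges leave any set $S$ that contains at most half of the vertices of a cube. Hence $\alpha(s)\ge|S(s)|$. Define $S'(s)$ in the same way for $\cB'$, so that $\alpha'(s)\ge|S'(s)|$.

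Divide the regular levels into at most $3m$ classes, according to their position relative to the levels of the two centers and to the value of $\lfloor\log_2|S(s)|\rfloor$. Within a class, the sets $S(s)$ are nested, and so are the sets $S'(s)$. Let $s_1$ and $s_2$ be levels of the class for which $S(s_1)$ and $S'(s_2)$ are largest. If one of the $N_1$ edges, say $\Omega\cap(E\times F)$, has a point whose level is in the class, then $E$ has an endpoint in $S(s_1)$ and $F$ has an endpoint in $S'(s_2)$. The number of such edges is at most
\[
m|S(s_1)|\cdot n|S'(s_2)|\ \le\ 2mn\,|S(s_2)|\,|S'(s_2)|\ \le\ 2mn\,\alpha(s_2)\alpha'(s_2).
\]
For some class, this number is at least $N_1/(3m)$, and then $s_2$ satisfies \eqref{eq:goodlevel}.
\end{proof}

The third lemma is the core of the argument. For a representation \eqref{eq:rep}, let $\kappa_h$ be the largest dimension of the kernel of a \emph{nonzero} matrix $M_h(X,\xi)$, taken over all feasible $(X,\xi)$. We set $\kappa_h=0$ if there is no such matrix.

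\begin{lemma}\label{lem:core}
For every bundle $\cZ$ and every representation of $\conv(\tilde\cT)$,
\[
\sum_{h:\,\kappa_h\ge1}2^{\kappa_h-1}\ \ge\ |\cZ| .
\]
\end{lemma}

For each edge of the bundle, we will construct valid inequalities that are tangent to its image and almost tangent to the images of all the other edges. Some block must account for the curvature at the tangency, and we will show that one block can do this for only a few edges. Three ingredients are borrowed. Step~1 below is the factorization argument of \cite{gouveia}. The differentiation of a semialgebraic choice of auxiliary variables in Step~2 follows \cite{scheiderer} and \cite{fawzisep}. The linear overestimate of a square with geometric weights in Step~3 is in the spirit of \cite{pardalos}.

\begin{proof}
{\bf Step 1: Certificates.}
Let $\cF$ be the set of feasible points $(X,\xi)$ with $(Xe)_a=\bar y$ and $(X^\top e)_b=\bar z$. Let $\tilde\cT_0$ be the set of matrices in $\tilde\cT$ that satisfy these two equations. Since $\bar y$ and $\bar z$ are bounds, the projection of $\cF$ onto $X$ is $\conv(\tilde\cT_0)$.

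Let $(X^\circ,\xi^\circ)$ be a point in the relative interior of $\cF$. The kernel of $M_h(X^\circ,\xi^\circ)$ is contained in the kernel of $M_h$ at every point of $\cF$, and hence at every point of $\aff(\cF)$. We restrict each block to the orthogonal complement of this kernel and delete the blocks that become empty. The restricted blocks still describe $\cF$ within $\aff(\cF)$, they are positive definite at $(X^\circ,\xi^\circ)$, and their nonzero values on $\cF$ have kernels of dimension at most $\kappa_h$. We also add the constant block $M_0=1$, for which $\kappa_0=0$.

By conic duality, for every linear function $\langle C,X\rangle$ that is nonnegative on $\tilde\cT_0$, there are symmetric matrices $A_h$ such that
\begin{equation}\label{eq:certificate}
\langle C,X\rangle=\sum_h\tr\big(A_hM_h(X,\xi)A_h\big)\qquad\text{for all }(X,\xi)\in\cF .
\end{equation}
Evaluating at $(X^\circ,\xi^\circ)$ shows that the matrices $A_h$ stay bounded when $C$ stays bounded.

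\medskip\noindent{\bf Step 2: A generic level.}
List the coordinates of $y$ other than $y_a,y_i$ and the coordinates of $z$ other than $z_b,z_j$, omitting those whose two bounds coincide. Rescale each of them affinely to $[0,1]$, and call the resulting vector $\zeta\in[0,1]^q$. Along an edge of the bundle, $\zeta$ is a constant binary vector that determines the edge. We may thus regard $\cZ$ as a subset of $\{0,1\}^q$.

For $\zeta\in\cZ$ and $s\in J$, let $X_\zeta(s)\in\tilde\cT_0$ be the image under $\Phi$ of the point of level $s$ on the edge $\zeta$. By semialgebraic choice, there is a semialgebraic function $\xi_\zeta$ on $J$ with $(X_\zeta(s),\xi_\zeta(s))\in\cF$. The positive semidefinite square roots
\[
V_{h,\zeta}(s):=\big(s\,M_h(X_\zeta(s),\xi_\zeta(s))\big)^{1/2}
\]
are then semialgebraic functions of one variable. Outside a finite set, they are all differentiable and have locally constant rank; see \cite{dries} for these facts. Fix $s_0\in J$ outside this set, and let
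\[
G_{h,\zeta}:=V_{h,\zeta}(s_0),\qquad H_{h,\zeta}:=V'_{h,\zeta}(s_0).
\]
Because the rank is locally constant,
\begin{equation}\label{eq:nonzero}
H_{h,\zeta}\ne0\ \implies\ G_{h,\zeta}\ne0 .
\end{equation}

\medskip\noindent{\bf Step 3: Valid inequalities.}
Fix $v\in\cZ$ and $0<\epsilon\le1/2$. For $t\in[q]$, let $\delta_t:=\zeta_t$ if $v_t=0$ and $\delta_t:=1-\zeta_t$ if $v_t=1$. Define
\[
c:=\sum_{t=1}^q\epsilon^t\delta_t,\qquad
\hat c:=(1+4\epsilon)\sum_{t=1}^q\epsilon^{2t}\delta_t,\qquad
f_\epsilon(s,\zeta):=(s-s_0)^2-2(s-s_0)c+\hat c .
\]
For every $\zeta\in[0,1]^q$, we have
\[
c^2=\sum_{t}\epsilon^t\delta_t\Big(\epsilon^t\delta_t+2\sum_{t'>t}\epsilon^{t'}\delta_{t'}\Big)
\le\Big(1+\frac{2\epsilon}{1-\epsilon}\Big)\sum_t\epsilon^{2t}\delta_t\le\hat c .
\]
Therefore $f_\epsilon=(s-s_0-c)^2+\hat c-c^2\ge0$.

Next, we check that $f_\epsilon/s$ is a linear function of $X=\Phi(y,z)$ on $\tilde\cT_0$. Write $(s-s_0)^2$ as $(e^\top y-s_0)(e^\top z-s_0)$. In the product $(s-s_0)\delta_t$, replace $s$ by $e^\top z$ if $\delta_t$ depends on $y$, and by $e^\top y$ otherwise. This expresses $f_\epsilon$ as a bilinear form in $(y,z)$ plus an affine function. Multiplying the terms of the affine function by $y_a/\bar y=1$, by $z_b/\bar z=1$, or by both makes them bilinear as well. Hence
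\[
f_\epsilon(s,\zeta)=y^\top C_\epsilon z=s\langle C_\epsilon,X\rangle\qquad\text{on }\tilde\cT_0,
\]
where $C_\epsilon$ stays bounded as $\epsilon\to0$. Since $s\ge\bar y>0$ on $\tilde\cT_0$, Step~1 applies to $C_\epsilon$. It gives bounded matrices $A_h(\epsilon)$ with
\begin{equation}\label{eq:sos}
f_\epsilon(s,\zeta)=\sum_h\|A_h(\epsilon)V_{h,\zeta}(s)\|^2\qquad\text{for all }s\in J,\ \zeta\in\cZ .
\end{equation}
From now on, $\epsilon$ tends to zero along a sequence on which each $A_h(\epsilon)$ has a limit, denoted by $A_{h,v}$.

For $\zeta=v$, the left-hand side of \eqref{eq:sos} is $(s-s_0)^2$. Setting $s=s_0$ gives
\begin{equation}\label{eq:tangent}
A_h(\epsilon)G_{h,v}=0\qquad\text{for all }h .
\end{equation}
Dividing by $(s-s_0)^2$ and letting $s\to s_0$ then gives $\sum_h\|A_h(\epsilon)H_{h,v}\|^2=1$. So $A_{h,v}H_{h,v}\ne0$ for some $h$. We \emph{assign} $v$ to one such block.

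Now let $\zeta\in\cZ\setminus\{v\}$, and let $t$ be the first index with $\zeta_t\ne v_t$. Then $c=\epsilon^t(1+O(\epsilon))$ and $\hat c=\epsilon^{2t}(1+O(\epsilon))$, so $f_\epsilon(s_0+\epsilon^t,\zeta)=O(\epsilon^{2t+1})$. Moreover, $V_{h,\zeta}(s_0+\epsilon^t)=G_{h,\zeta}+\epsilon^tH_{h,\zeta}+o(\epsilon^t)$. Since $A_h(\epsilon)$ is bounded, \eqref{eq:sos} yields
\begin{equation}\label{eq:limit}
\epsilon^{-t}A_h(\epsilon)G_{h,\zeta}\ \longrightarrow\ -A_{h,v}H_{h,\zeta}\qquad\text{for all }h .
\end{equation}

\medskip\noindent{\bf Step 4: Few edges are assigned to each block.}
Fix a block, let $d$ be its order after the restriction in Step~1, and drop the index $h$. Suppose that the set $\cZ^*$ of edges assigned to this block is nonempty. It remains to show that $\kappa\ge1$ and $|\cZ^*|\le2^{\kappa-1}$.

For a binary word $\omega$ of length at most $q$, let $\cZ_\omega$ be the set of elements of $\cZ$ that begin with $\omega$. Let $\cU_\omega\subseteq\R^d$ be the span of the columns of the matrices $G_\zeta$ with $\zeta\in\cZ_\omega$. We define a second family of subspaces recursively. For the empty word, $\cW_\emptyset:=\cU_\emptyset$. For $x\in\{0,1\}$ and $\bar x:=1-x$,
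\[
\cW_{\omega x}:=
\begin{cases}
\cW_\omega&\text{if }\cU_{\omega x}\ne\cU_\omega,\\
\cW_\omega+\operatorname{span}\{\text{columns of }H_\zeta:\ \zeta\in\cZ_{\omega\bar x}\}&\text{if }\cU_{\omega x}=\cU_\omega .
\end{cases}
\]
We claim that
\begin{equation}\label{eq:kill}
A_v\text{ vanishes on }\cW_\omega\text{ whenever }v\in\cZ_\omega .
\end{equation}
For the empty word, this holds because \eqref{eq:tangent} and \eqref{eq:limit} imply $A_vG_\zeta=0$ for all $\zeta\in\cZ$. For the induction step, let $v\in\cZ_{\omega x}$, where $\omega x$ has length $t$. We only need to treat the case $\cU_{\omega x}=\cU_\omega$. Let $A(\epsilon)$ be the matrices constructed for $v$. Every element of $\cZ_{\omega x}$ either equals $v$ or first differs from $v$ after position $t$. By \eqref{eq:tangent} and \eqref{eq:limit}, $\epsilon^{-t}A(\epsilon)$ therefore tends to zero on $\cU_{\omega x}=\cU_\omega$. For $\zeta\in\cZ_{\omega\bar x}$, the columns of $G_\zeta$ lie in $\cU_\omega$, so \eqref{eq:limit} gives $A_vH_\zeta=0$. This proves \eqref{eq:kill}.

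Consider the potential $\pi(\omega):=\dim\cW_\omega-\dim\cU_\omega$. We have $\pi(\emptyset)=0$ and $\pi(\omega x)\ge\pi(\omega)$. Call $\omega$ \emph{branching} if both $\cZ_{\omega0}$ and $\cZ_{\omega1}$ meet $\cZ^*$. If $\omega$ is branching, then $\pi(\omega x)\ge\pi(\omega)+1$ for both values of $x$. This is clear if $\cU_{\omega x}\ne\cU_\omega$. Otherwise, take $v'\in\cZ^*\cap\cZ_{\omega\bar x}$. The columns of $H_{v'}$ lie in $\cW_{\omega x}$. They do not all lie in $\cW_\omega$, because $A_{v'}$ vanishes on $\cW_\omega$ while $A_{v'}H_{v'}\ne0$. Hence $\dim\cW_{\omega x}>\dim\cW_\omega$.

Finally, let $v\in\cZ^*$, viewed as a word of length $q$. Since $A_v\ne0$, \eqref{eq:kill} gives $\dim\cW_v\le d-1$. Since $H_v\ne0$, \eqref{eq:nonzero} gives $G_v\ne0$, and so $\dim\cU_v=\rank(G_v)\ge d-\kappa$. Thus $0\le\pi(v)\le\kappa-1$, and $v$ has at most $\kappa-1$ branching prefixes. A binary tree in which every path from the root meets at most $\kappa-1$ branching nodes has at most $2^{\kappa-1}$ leaves. Applying this to the prefix tree of $\cZ^*$ completes the proof.
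\end{proof}

We can now assemble the proof of our main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A block of order $d_h$ has $\kappa_h\le d_h-1$; in particular, linear constraints have $\kappa_h=0$. A nonzero matrix of the form \eqref{eq:arrow} has $p_0>0$. Its eigenvalues are $p_0-\|p\|_2$, $p_0+\|p\|_2$ and copies of $p_0$, so a second-order cone constraint has $\kappa_h\le1$. The lower bounds in (i) and (ii) now follow from Lemmas~\ref{lem:bundle} and~\ref{lem:core}. Theorem~\ref{thm:general} gives $\soc(\tilde\cT)\le N$, and Lemma~\ref{lem:edge} gives $N\le m2^{m-1}\cdot n2^{n-1}$.

Suppose that the level is not constant on $\Omega$. Then every vertex $v$ of $\Omega$ lies on an edge along which the level varies, and Lemma~\ref{lem:edge} applies to this edge. So either $v$ is an endpoint of a curved edge, or $\Phi(v)$ is supported on a single row or a single column. The matrices of $\tilde\cT$ that are supported on a given row form a polytope with $n$ variables and $O(n)$ inequalities, and similarly for columns. In \eqref{eq:formulation}, we may therefore replace the terms indexed by $\cV$ by the disjunctive formulation \citep{balas} of the nonempty ones among these $m+n$ polytopes. The total size becomes $O(N+mn)$.

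For (iii), take $L=m+n$, $U=m+n+1$ and
\[
[l_1,u_1]=[1,1],\qquad[l_2,u_2]=[0,m+n+1],\qquad[l_i,u_i]=[0,1]\quad(i\ge3),
\]
and define the column bounds in the same way. On $\Omega$, the coordinates $y_2$ and $z_2$ are always strictly between their bounds. By Lemma~\ref{lem:edge}, the curved edges correspond exactly to the $2^{m+n-4}$ binary choices of $y_3,\dots,y_m,z_3,\dots,z_n$. They form one bundle, with $a=b=1$, $i=j=2$ and $J=(L,U)$. The claims follow from Lemma~\ref{lem:core} and Theorem~\ref{thm:general}.
\end{proof}

\subsection{Hardness of Linear Optimization}\label{sec:hard}

Hardness already appears when all lower bounds are zero, all upper bounds are one, and the overall bound is redundant. Let
\[
\cD_n:=\left\{X\in\R_+^{n\times n}:\ Xe\le e,\ \ X^\top e\le e,\ \ \rank(X)\le1\right\}.
\]

\begin{theorem}\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(i)] Maximizing a linear function over $\cD_n$ is strongly NP-hard.
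\item[(ii)] In every representation of $\conv(\cD_n)$, the sum of the orders of the blocks is $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

For a nonempty set $S\subseteq[n]$ with incidence vector $\chi_S$, let $X_S:=\chi_S\chi_S^\top/|S|\in\cD_n$. These matrices are familiar from the completely positive formulation of the stability number \citep{deklerk}. The proof rests on the fact that they generate a face of $\conv(\cD_n)$.

\begin{proof}
For $X=\Phi(y,z)\in\cD_n$ of level $s>0$, we have
\begin{equation}\label{eq:trace}
s\,(1-\tr X)=s-y^\top z=\frac12\sum_{i=1}^n\gamma_i,\qquad\text{where }\gamma_i:=y_i(1-z_i)+z_i(1-y_i)\ge0 .
\end{equation}

(i) Given a graph $([n],\cE)$ and an integer $\tau\ge1$, let
\[
\eta(X):=1-\tr X+\sum_{\{i,j\}\in\cE}(x_{ij}+x_{ji}).
\]
We claim that the graph has a stable set of size at least $\tau$ if and only if
\begin{equation}\label{eq:reduction}
e^\top Xe-16n^2\eta(X)\ge\tau\qquad\text{for some }X\in\cD_n .
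\end{equation}
All coefficients are integers of size $O(n^2)$, so the claim proves (i).

If $S$ is such a stable set, then $X_S$ satisfies \eqref{eq:reduction}. Conversely, let $X=\Phi(y,z)$ satisfy \eqref{eq:reduction}. Clearly $X\ne0$, and $\eta(X)\ge0$ by \eqref{eq:trace}. Hence $s\ge\tau$ and $s\,\eta(X)\le s^2/(16n^2)\le1/16$. It follows that $\sum_i\gamma_i\le1/8$, and that $y_iz_j\le1/16$ for all $\{i,j\}\in\cE$.

Let $S:=\{i:y_i>1/2\}$. Each $\gamma_i$ is a convex combination of $y_i$ and $1-y_i$, so $y_i\le\gamma_i$ for $i\notin S$. Thus $\tau\le s\le|S|+1/8$, which gives $|S|\ge\tau$. For $j\in S$, we have $1-z_j\le2\gamma_j\le1/4$. So $y_iz_j>3/8$ for all $i,j\in S$, and $S$ is stable.

(ii) By \eqref{eq:trace}, the inequality $\tr X\le1$ is valid for $\cD_n$, and it is tight exactly when $y=z$ is a nonzero binary vector. It therefore defines the face $\conv\{X_S:S\ne\emptyset\}$. Let $q:=\lfloor n/2\rfloor$, and take any graph $([q],\cE)$. Pass to the smaller face on which $x_{i,q+i}=0$ for $i\in[q]$, $x_{ij}=0$ for $\{i,j\}\in\cE$, and $x_{nn}=0$ if $n$ is odd. The inequality $e^\top Xe\le q$ is valid on this face. It is tight at those $X_S$ for which $S$ contains exactly one of $i$ and $q+i$ for each $i\in[q]$. The first $q$ row sums map the resulting face onto the stable set polytope of the graph.

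A representation of $\conv(\cD_n)$ thus gives one of this polytope after adding $O(n^2)$ linear equations. By \citet[Main Theorem~4]{pelleriti}, there is a constant $c_0>0$ such that, for every sufficiently large $q$, the stable set polytope of some graph on $q$ nodes needs semidefinite representations of size at least $\exp(c_0q)$. This proves (ii).
\end{proof}

Setting surplus rows or columns to zero defines a face. Part (ii) therefore gives the bound $2^{\Omega(\min\{m,n\})}$ for rectangular matrices.

\subsection{Optimization and Polyhedral Outer-approximation with Few Rows}\label{sec:few}

The exponent in Theorem~\ref{thm:main} is $m+n$. For optimization and for approximation, it can be reduced to $\min\{m,n\}$. The first part of the next proposition is related to the algorithm of \cite{boland} for one pool with a bounded number of inputs. The second part discretizes the pool throughput, in the spirit of the discretization methods reviewed by \cite{gupte}.

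\begin{proposition}\label{prop:few}
Let $m\le n$.
\begin{enumerate}
\item[(i)] For rational data, a linear function can be optimized exactly over $\tilde\cT$ in time $2^m$ times a polynomial in the input size.
\item[(ii)] For $0<\epsilon\le1$, there is a polytope that contains $\tilde\cT$, has an extended formulation with $O(m2^mn/\epsilon)$ inequalities, and lies within $\|\cdot\|_1$-distance $\epsilon U$ of $\conv(\tilde\cT)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $z$, the map $\Phi$ is linear in $y$ on the slice $\{y\in[l,u]:e^\top y=e^\top z\}$. A vertex of this slice has at most one coordinate strictly between its bounds. So it suffices to consider at most $m2^{m-1}$ families $y(s)=\hat y+se_i$, where $e^\top\hat y=0$ and $s$ ranges over the closed interval of levels in $[L,U]$ with $y(s)\in[l,u]$. Within a family, $X=p(s)z^\top$ with $p(s):=e_i+\hat y/s$. If the interval contains $0$, then $\hat y=0$ and we set $p\equiv e_i$.

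(i) Within a family, the objective $\langle C,X\rangle$ is linear in $z$, with coefficients that are affine in $1/s$. The order of these $n$ coefficients changes at no more than $\binom n2$ levels. For a fixed order, an optimal $z$ is found by starting from $l'$ and filling the columns greedily. It is affine in $s$ on each of at most $n$ subintervals. On each subinterval, the objective has the form $\beta_{-1}/s+\beta_0+\beta_1s$, so its optimum is attained at an endpoint or at $s=\sqrt{\beta_{-1}/\beta_1}$. The candidate values are algebraic numbers of degree at most two and of polynomial size, and two such numbers can be compared in polynomial time.

(ii) Split the interval of each family into $\lceil2/\epsilon\rceil$ pieces $[s_1,s_2]$ of length at most $\epsilon U/2$. To each piece, associate the polytope
\[
\left\{p(s_1)(z^1)^\top+p(s_2)(z^2)^\top:\ z^1,z^2\ge0,\ \ l'\le z^1+z^2\le u',\ \ s_1\le e^\top(z^1+z^2)\le s_2\right\}.
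\]
For $s\in[s_1,s_2]$, the vector $p(s)$ lies on the segment between $p(s_1)$ and $p(s_2)$. So the polytope contains all matrices of the family with such a level. If $s_2=0$, it contains no other point. Otherwise $p(s_2)=(s_1/s_2)p(s_1)+(1-s_1/s_2)e_i$, which gives $\|p(s_2)-p(s_1)\|_1\le2(s_2-s_1)/s_2$. Every point of the polytope is then within distance $2(s_2-s_1)\le\epsilon U$ of the matrix $p(s)z^\top\in\tilde\cT$, where $z=z^1+z^2$ and $s=e^\top z$. The disjunctive formulation of the nonempty polytopes has the required properties.
\end{proof}

\section{The Pooling Problem}\label{sec:pooling}

Consider a pool with $m$ sources and $n$ outgoing arcs, and let $x_{ij}$ be the flow that originates at source $i$ and leaves the pool on arc $j$. Theorem~\ref{thm:general} allows us to convexify the capacities of this pool jointly with any linear restrictions on its inflows, such as limits on the quality of the mixture. Any linear restrictions on its outflows, such as capacities shared by several arcs, can be included as well.

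When the pool is the only supplier of its terminals, their specification constraints can also be included. Let $\lambda^i_\ell$ be the value of specification $\ell$ at source $i$, and let $[\underline\mu^j_\ell,\bar\mu^j_\ell]$ be the interval required at terminal $j$. The constraints are
\begin{equation}\label{eq:spec}
\underline\mu^j_\ell\sum_{i=1}^mx_{ij}\ \le\ \sum_{i=1}^m\lambda^i_\ell x_{ij}\ \le\ \bar\mu^j_\ell\sum_{i=1}^mx_{ij}\qquad\text{for all }j\text{ and }\ell .
\end{equation}

\begin{corollary}\label{cor:pool}
For any number of specifications, the convex hull of $\{X\in\tilde\cT:\eqref{eq:spec}\}$ is second-order cone representable.
\end{corollary}

\begin{proof}
For $X=\Phi(y,z)$, the constraints of terminal $j$ hold if and only if $z_j=0$ or
\begin{equation}\label{eq:specy}
\underline\mu^j_\ell\,e^\top y\le\sum_{i=1}^m\lambda^i_\ell y_i\le\bar\mu^j_\ell\,e^\top y\qquad\text{for all }\ell .
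\end{equation}
For each $T\subseteq[n]$, add \eqref{eq:specy} to $P$ for all $j\in T$, and add $z_j=0$ to $Q$ for all $j\notin T$. The set in question is the union of the resulting sets $\Phi(\Omega)$, each of which has $k=0$. The claim follows from Theorem~\ref{thm:general}, since the convex hull of finitely many compact second-order cone representable sets is second-order cone representable \citep{bental}.
\end{proof}

Theorem~\ref{thm:main} shows how far exact convexification can go in practice. A family of pools has exact formulations with polynomially many cones if and only if $N$ is polynomially bounded on that family. This can fail for pools with only two outgoing arcs, which may need $2^{m-2}$ cones. For such pools, Proposition~\ref{prop:few}, applied to $X^\top$, still provides a polynomial-time optimization algorithm and a linear relaxation of accuracy $\epsilon U$ with $O(m/\epsilon)$ inequalities.

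\section{Conclusion}\label{sec:conclusion}

We studied the convex hull of the nonnegative rank-one matrices with bounded row sums, column sums and overall sum. For every instance, the number of curved edges of the polytope of row and column sums determines, up to a polynomial factor, how many second-order cones an exact formulation needs. The exponential size of the construction of \cite{jalilian} is therefore unavoidable, and its worst-case growth rate $2^{m+n}$ is the correct one. We also extended representability to polyhedral side constraints, determined the effect of coupling constraints, and proved the hardness conjecture of \cite{dey}.

One question remains open. When $m$ is fixed, our bounds do not exclude a semidefinite formulation of polynomial size whose largest block has order at least $n-O(\log n)$. We do not know whether such a formulation exists for every choice of the bounds.

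\end{document}
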